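# Pointers and Eras Suffice for Node-Wise, Stable Memory Reclamation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Wolff specify safe memory reclamation by observer automata and check given algorithms against them. We ask the converse question. Given an observer, how little garbage can an implementation leave, and what does a best implementation look like?

We answer this for a fixed number of threads, for clients restricted only by the life cycle of nodes, and for observers that are *node-wise* (a free is judged without regard to other nodes) and *stable* (a retired node that may be freed cannot be protected again). Hazard pointers, epochs, and hazard eras have such observers. Either every implementation leaves unbounded garbage already with one active node, or the least worst-case garbage with at most $L$ active nodes is exactly $eL+p$ for all large $L$, with natural numbers $e$ and $p$. In the second case, one wait-free read/write implementation attains the optimum for every $L$, so neither compare-and-swap nor locks help. It reserves a constant number of pointers and time intervals. With $e$ eras in place of the intervals, it is optimal up to an additive constant. Which case holds is decidable, and $e$, $p$, and the implementation are computable.

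## 1 Introduction

A lock-free data structure cannot free a node as soon as it unlinks it. It retires the node, and a safe memory reclamation (SMR) algorithm frees it later. Many such algorithms exist, but few rules for deferring a free. Hazard pointers keep individually named nodes [Michael 2004]. Hazard eras keep the nodes that were alive at a reserved instant [Ramalhete and Correia 2017]. Epochs keep everything retired since some thread became active [Fraser 2004]. In terms of the size of the data structure, the resulting garbage is constant, linear, and unbounded, respectively.

Meyer and Wolff [2019] introduced observer automata to hide the SMR algorithm during verification. Observers can describe far more than the known rules. Protections may pass between threads, depend on the interleaving of calls, or change their kind over time. So observers define a design space, and one can ask whether it contains anything new. Is there a specification whose best implementation leaves $\sqrt L$, $L/2$, or $L^2$ garbage? Does some specification need compare-and-swap, or a rule other than pointers and eras?

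For node-wise, stable observers and a fixed number of threads, the answer to these questions is no. Under these assumptions, we make the following contributions:

- §4 gives a lower bound on the garbage of all implementations and shows that it is infinite or eventually equal to $eL+p$.
- §5 compresses what an implementation must remember into a constant number of addresses and time stamps, provided the bound is finite.
- §6 turns this summary into a wait-free read/write implementation that meets the bound exactly.
- §7 decides whether the bound is finite and computes the implementation.

We give an example in §2, fix the model in §3, and discuss related work in §8. The longer proofs are in Appendix A. All constants depend on the observer and the number of threads, and they may be very large.

## 2 The Approach on an Example

Consider an SMR interface with functions `open()` and `claim(a)`, besides `alloc` and `retire`. A retired node $a$ must not be freed if the last two `open`/`claim` calls of some thread are `open()` and `claim(a)`, the former invoked after `alloc(a)` returned and the latter invoked before `retire(a)`. We call this the *claim observer*.

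In every history, each of the $n$ threads protects at most one node. One may thus expect $n$ hazard pointers to suffice. They do not. A thread that has finished `open()` may have invoked `claim(a)` without having taken a step, and nobody else can tell for which $a$. All nodes that were alive during the `open()` must be kept. The optimal garbage turns out to be $(n-1)L+1$ (Example 4.5). The specification speaks of pointers, but its implementation needs eras.

The right quantity to count is therefore the number of nodes that *might* be protected, given the order in which calls took effect. This number obeys a rigid law.

**Theorem 2.1 (Proven by Theorems 4.3, 4.4, 6.2, and 7.2).** *For a node-wise, stable observer and a fixed number of threads, the optimal garbage is either infinite for all $L\ge1$ or equal to $eL+p$ for all large $L$. The alternative is decidable, and $e,p\in\mathbb N$ are computable.*

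An implementation could log all calls and evaluate the observer on the log. That would only trade garbage for metadata. The main difficulty is to forget almost the entire log without increasing the worst-case garbage by even one node. We show that once sufficiently many addresses may be in some state, it costs nothing to pretend that every untracked address may be in it.

A second difficulty is that threads using only reads and writes cannot agree on an order of the calls. They do not have to, because every order that respects real time is safe.

**Theorem 2.2 (Proven by Theorem 6.2 and Corollary 6.3).** *In the finite case of Theorem 2.1, one wait-free read/write implementation is optimal for every $L$. Its metadata is a constant number of addresses and counters, plus a constant number per unfreed node. A variant that reserves $e$ eras and a constant number of pointers leaves $eL+O(1)$ garbage.*

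## 3 Observers and Their Implementations

**Histories.** Fix $n$ threads, an infinite set of addresses, and a finite set of SMR functions. Functions take addresses and return nothing. Parameters from a finite domain, like slot numbers, are part of the function name. There are two *life cycle* functions, `alloc(a)` and `retire(a)`. The client calls the former after obtaining $a$ from the allocator. All other functions are *ordinary*.

A history is a sequence of events $f(t,\bar a)$, $\mathtt{exit}(t)$, and $\mathtt{free}(a)$ in which every thread $t$ alternates between invocations and exits. It is *legal* if, for every address $a$, the following events occur cyclically in this order: the invocation of `alloc(a)`, its exit, the invocation of `retire(a)`, and `free(a)`. One round of the cycle is a *node*. So addresses may be reused, and ordinary calls may receive dangling pointers.

A node is *active* from the invocation of its `alloc` until the exit of its `retire`. The *peak* of a history is the largest number of simultaneously active nodes.

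**Observers.** An observer $\mathcal O$ is a finite automaton over events. Its guards test event parameters for equality with variables whose values are guessed initially. The specification $\mathcal S(\mathcal O)$ consists of the histories accepted under no guess [Meyer and Wolff 2019]. We use two consequences. First, $\mathcal S(\mathcal O)$ is invariant under permuting addresses. Second, its restriction to finitely many threads and addresses is an effectively regular language.

Fix two addresses $\bullet$ and $\circ$. Consider a history with a pair of calls `alloc(a)` and `retire(a)` such that the first returns before the second is invoked. The *projection* for this pair deletes all frees and all other life cycle calls with their exits. It then replaces $a$ by $\bullet$ and every other address by $\circ$. The pair is *blocked* if its projection followed by $\mathtt{free}(\bullet)$ is not in $\mathcal S(\mathcal O)$. A retired node is blocked if its pair of calls is.

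**Definition 3.1 (Node-Wise, Stable).** An observer is

- *node-wise* if a legal history lies in $\mathcal S(\mathcal O)$ exactly when no node is blocked at the moment it is freed, and
- *stable* if a pair that is blocked in a history is blocked in every prefix containing the invocation of its `retire`.

A node-wise observer may inspect the interleaving of all ordinary calls of all threads. We do not require threads to protect independently of each other.

**Example 3.2.** The observers $\mathcal O_{Base}\times\mathcal O_{HP}$ and $\mathcal O_{Base}\times\mathcal O_{EBR}$ of Meyer and Wolff, extended to ignore `alloc`, have both properties. On legal histories $\mathcal O_{Base}$ never accepts. The other factor forbids $\mathtt{free}(a)$ in one location, which is entered only by `retire(a)`. Apart from frees, this location reacts to events like its predecessor. At the first forbidden free, the location was entered by the current node's `retire`, since otherwise an earlier free would have been forbidden.

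For hazard eras, let a node be blocked if the latest call $\mathtt{reserve}_i()$ of some thread and slot $i$ was invoked after the node's `alloc` returned and returned before its `retire` was invoked. This is an observer with one more variable, for the allocating thread. It is node-wise and stable, and so is the claim observer.

From now on, $\mathcal O$ is node-wise and stable.

**Implementations.** An implementation $R$ consists of deterministic code for the functions and for a background *reclaimer*. It runs in asynchronous, sequentially consistent shared memory with arbitrary atomic primitives. It learns about the client only through calls, and invocations and exits are thread-local steps. Any process may free. The only progress we require is that calls terminate when issued one at a time, so locks are allowed.

We say that $R$ *implements* $\mathcal O$ if, as long as the client's invocations respect legality, the history is legal and lies in $\mathcal S(\mathcal O)$.

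**Definition 3.3 (Garbage).** The garbage of a finite execution is the number of nodes whose `retire` has returned and that stay unfreed even if the reclaimer now runs alone forever. We write $G_R(L)$ for its supremum over all executions with peak at most $L$.

## 4 Unavoidable Garbage

A *schedule* $s=c_1\ldots c_m$ is any sequence of calls, each with its thread and arguments. It is a *linearization* of a history if it lists all completed and some pending calls in an order that respects real time [Herlihy and Wing 1990]. Equivalently, the listed calls can be given points within their durations that occur in the order of $s$.

A *life* in $s$ is a triple $(a,\beta,\rho)$ with $\beta<\rho$, where $c_\beta$ is `alloc(a)` and $c_\rho$ is `retire(a)`. Its *lifetime* is the integer interval $[\beta,\rho)$.

**Definition 4.1 (Held Lives).** The life $(a,\beta,\rho)$ is *held* if $s$ is a linearization of some history, the *witness*, in which the pair $c_\beta,c_\rho$ is blocked. A *chain* is a possibly empty set of held lives with pairwise disjoint lifetimes. A *family* is a list of chains of one schedule in which no address occurs twice. Let $g(L)$ be the supremum of the number of lives in a family of $L$ chains, and let $\gamma=g(1)$.

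Different lives may have different witnesses. This is what happened in §2.

**Lemma 4.2.** *A held life stays held if other life cycle calls are deleted from the schedule. Moreover, it has a witness without frees in which every other life cycle call belongs to the schedule and returns immediately after its invocation.*

*Proof.* The projection ignores those calls and all frees. So we can delete them from the witness, or shrink the calls to their points. ∎

**Theorem 4.3 (Lower Bound).** *Every implementation $R$ of $\mathcal O$ satisfies $G_R(L)\ge g(L)$ for all $L\geq1$.*

*Proof.* Take a family of $L$ chains in a schedule $s$. By Lemma 4.2, we may delete all life cycle calls outside the family. Execute $s$ one call at a time, then let the reclaimer run. The client is legal and the peak is at most $L$. We show that no node of the family is freed.

Suppose the node at address $a$ is freed. Let $E$ be a finite prefix of the execution that contains this free and all of $s$. Let $h$ be a witness for the life as in Lemma 4.2. Call a step *internal* if it is neither an invocation nor an exit. At the point of $c_j$ in $h$, insert the internal steps that $E$ performs between the invocations of $c_j$ and $c_{j+1}$. Steps before $c_1$ go to the first point, and the remaining steps at the end go to the last.

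The internal steps keep their order, and those of each call lie within its duration. Calls of $h$ outside $s$ are pending and take no step. So the result is an execution of $R$, and its client is legal. Hence `free(a)` comes after the invocation of `retire(a)`. At that moment, the projection is a prefix of the one in $h$. By stability the node is blocked, which contradicts the correctness of $R$. ∎

**Theorem 4.4 (Garbage Law).** *If $\gamma=\infty$, then $g(L)=\infty$ for all $L\ge1$. Otherwise, there are $e,p\in\mathbb N$ with $g(L)=eL+p$ for all large $L$.*

*Proof.* The first claim holds because $g$ is non-decreasing. Let $\gamma<\infty$. Then chains have length at most $\gamma$, so $g(L)\le\gamma L$. Let $e\ge0$ be the largest number such that families can contain arbitrarily many chains of length $e$. Then $g(L)\ge eL$.

Subsets of chains are chains. So there is a bound $N$ on the number of chains longer than $e$ in any family. For $L>N$, an optimal family of $L$ chains thus has a chain of length at most $e$. Removing it gives $g(L)\le g(L-1)+e$. Hence $g(L)-eL$ is eventually a non-increasing sequence of natural numbers, and so it is eventually constant. ∎

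**Example 4.5.** For $L\geq 1$ we obtain the following values.

| Observer | $g(L)$ |
|---|---|
| $k$ hazard pointers per thread | $nk$ |
| $k$ eras and $k'$ hazard pointers per thread | $nkL+nk'$ |
| claim observer | $(n-1)L+1$ |
| epochs | $\infty$ |

A life held by a pointer slot has the address given in the slot's last call in $s$. The lifetimes held by an era slot all contain the position of its last call, so each chain has at most one of them. Filling the slots one after the other attains both bounds. In particular, all pairs $(e,p)$ occur already for $n=1$. With epochs, one non-quiescent thread holds arbitrarily many consecutive lives.

For the claim observer, a thread whose last ordinary call in $s$ is `claim` holds at most one life. If that call is `open`, the thread holds at most $L$ lives, each through a pending `claim`. This is impossible for the thread that executes the last `retire` of $s$, since its `claim` would come too late. For the matching schedule, thread 1 allocates $L$ nodes, thread $t$ opens, and thread 1 retires the nodes, for $t=2,\dots,n$. Finally, thread 1 allocates, opens, claims, and retires one more node.

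**Remark 4.6.** The law fails for observers that are not node-wise. Let $n=1$. Let the latest `reserve` protect the nodes allocated between the preceding `retire` and itself, but only those whose `alloc` is an even-numbered one in the history. Up to $\lceil L/2\rceil$ nodes can be protected, and the single thread can evaluate the rule exactly. The optimal garbage is $\lceil L/2\rceil$.

## 5 Summarizing Schedules

We now process a schedule call by call and over-approximate its held lives. The approximation has constant size and never exceeds the bound $g$.

### 5.1 Types

For a life $\lambda=(a,\beta,\rho)$ of $s$, define $s^\lambda$ as follows. Replace $a$ by $\bullet$ in $c_\beta$, in $c_\rho$, and in all ordinary calls. Replace all remaining occurrences of addresses by $\circ$.

**Lemma 5.1.** *One can compute a nondeterministic finite automaton $B$ that accepts $s^\lambda$ exactly when $\lambda$ is held. Its states are $Q=Q_0\uplus Q_1\uplus Q_2$, with initial states in $Q_0$ and final states $Q_2$. Transitions on $\mathtt{alloc}(\bullet)$ lead from $Q_0$ to $Q_1$, those on $\mathtt{retire}(\bullet)$ lead from $Q_1$ to $Q_2$, and all others stay within one $Q_i$.*

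A *type* $(q,J)$ consists of a state and an interval. It is

- *unborn* if $q\in Q_0$ and $J=\emptyset$,
- *live* if $q\in Q_1$ and $J=[\beta,\infty)$,
- *held* if $q\in Q_2$ and $J=[\beta,\rho)$.

The type $(q,J)$ *covers* $(q,J')$ if $J\subseteq J'$. A set covers a type if one of its members does.

For a call $c$ and an address $x$, let $c^x$ replace $x$ by $\bullet$ and all other addresses by $\circ$. The symbol $*$ stands for an address not occurring in $c$, so $c^*$ contains only $\circ$. Let $c$ be at position $m$. A type $(q,J)$ *moves for $x$* to $(q',J')$ if

- $B$ has a transition $q\to q'$ on $c^x$, or
- $c$ is a life cycle call, $q\in Q_0$, and $B$ has a transition $q\to q'$ on $c^*$.

Here $J'=[m,\infty)$ if the move enters $Q_1$, $J'=J\cap[0,m)$ if it enters $Q_2$, and $J'=J$ otherwise. Let $T_s(x)$ be the set of types reachable for $x$ along $s$ from the types $(q,\emptyset)$ with $q$ initial.

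**Lemma 5.2.** *$T_s(x)$ contains a held type with interval $[\beta,\rho)$ exactly when $(x,\beta,\rho)$ is a held life and $c_\beta,c_\rho$ are the last two life cycle calls on $x$.*

*Proof.* A run to such a type reads $\mathtt{alloc}(\bullet)$ at $\beta$ and $\mathtt{retire}(\bullet)$ at $\rho$. It must read every other life cycle call on $x$ with $\circ$, which is possible only before $\beta$. So these runs are the accepting runs of $B$ on $s^{(x,\beta,\rho)}$. ∎

### 5.2 Patterns

**Definition 5.3 (Patterns).** A *grouping* of a finite multiset of types partitions it into groups. Each group is a single unborn type, or it consists of live and held types with pairwise disjoint intervals. Erasing the intervals yields a multiset of multisets of states, the *pattern*. A pattern is *realizable* if it arises from types $\tau_i\in T_s(x_i)$ for some schedule $s$ and distinct addresses $x_i$.

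A group has at most one live type. *Subpatterns* result from deleting states, and they inherit realizability. Lemmas 4.2 and 5.2 give:

> (F) A family with nonempty chains of lengths $k_1,\dots,k_j$ exists exactly when some pattern of held states with groups of these sizes is realizable.

For the rest of §5 and in §6, let $\gamma<\infty$.

**Lemma 5.4 (Small Obstructions).** *There is $C\ge1$ such that a pattern is realizable whenever all its subpatterns with at most $C$ states are.*

*Proof.* Let $d$ be the number of possible groups of states with at most $\gamma$ held states. Each has size at most $\gamma+1$. By (F), the realizable patterns form a downward-closed subset of $\mathbb N^d$. By Dickson's lemma, its complement has finitely many minimal elements. Let $\theta\ge1$ bound their entries. Then a vector $y$ is realizable exactly when the componentwise minimum $\min(y,\theta)$ is.

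Put $C=\theta d(\gamma+1)$. If all subpatterns with at most $C$ states are realizable, then no group has $\gamma+1$ held states. So the pattern is a vector $y$, and $\min(y,\theta)$ is a subpattern with at most $C$ states. ∎

### 5.3 Summaries

A *summary* consists of a finite set $X$ of *tracked* addresses and a set of types $K(x)$ for every $x\in X\cup\{*\}$. For untracked $a$ we put $K(a)=K(*)$. To *prune* a set is to remove each type that another member covers.

**Definition 5.5 (Summary of a Schedule).** In $\Sigma(\epsilon)$, nothing is tracked and $K(*)$ contains the initial types. We obtain $\Sigma(s.c)$ from $\Sigma(s)$ in five stages.

1. *Track.* Add every untracked argument $y$ of $c$ to $X$, with $K(y):=K(*)$.
2. *Move.* For all $x\in X\cup\{*\}$, replace $K(x)$ by the types to which its members move for $x$.
3. *Promote.* Add to $K(*)$ every type of a tracked address that is covered by $K(y)$ for at least $C$ tracked addresses $y$. Prune $K(*)$.
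4. *Upgrade.* For tracked $x$, replace every live type of $K(x)$ that $K(*)$ covers by the covering type. Prune $K(x)$.
5. *Release.* Remove from $X$ every $x$ all of whose types $K(*)$ covers.

A *selection* takes at most one type from $K(x)$ for each tracked $x$, and finitely many types from $K(*)$ with repetitions allowed.

**Lemma 5.6 (Invariants).** *In $\Sigma(s)$:*

- *(I1) $K(a)$ covers every type in $T_s(a)$, for every address $a$.*
- *(I2) Every grouping of every selection has a realizable pattern.*

The first invariant will give safety. The second will give optimality: whatever the summary considers possible does happen in some other schedule.

**Lemma 5.7 (Size).** *Let $M=|Q|(1+\gamma^2C|Q|)$. Then $\Sigma(s)$ tracks at most $CM$ addresses, and each $K(x)$ has at most $M$ types.*

## 6 A Wait-Free Implementation

We use a single-writer atomic snapshot object, which has a wait-free read/write implementation with $O(n^2)$ register accesses per operation [Afek et al. 1993]. The component of a thread holds the number of its calls, its latest call, and a pair $(v,\Sigma)$. The vector $v$ counts, per thread, the calls summarized in $\Sigma$. Initially, the pair is $(0,\Sigma(\epsilon))$. The *largest* pair is one that maximizes the sum of $v$.

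Every call executes these steps.

1. *Announce.* Increment the thread's call number and store the call, in one update.
2. *Scan.* Take a snapshot and choose the largest pair. Extend it by the announced calls that it does not count, in the order of thread identifiers.
3. *Publish.* Store the resulting pair.
4. For `alloc(a)` and `retire(a)`, write the thread and call number into a header of the node. For `retire(a)`, then pass the node to the reclaimer through the thread's single-producer, single-consumer list.

A position $i$ is represented by the vector that counts the calls $c_1\ldots c_i$ per thread. Positions are compared by their sums. An interval is stored by its first position and, if it is finite, its last one. A position lies in a node's lifetime exactly when its vector counts the node's `alloc` but not its `retire`. So the header suffices to test whether an interval lies in the lifetime, whichever schedule the summary stems from.

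The reclaimer repeats the following *pass*. It moves the waiting nodes to a private list, takes a snapshot, and chooses the largest pair. Then it applies this rule:

> Keep the node at address $a$ if $K(a)$ has a held type whose interval lies in the node's lifetime. Otherwise, free it.

**Lemma 6.1.** *Every published summary is $\Sigma(s)$ for a schedule $s$ that lists exactly the calls announced before the corresponding scan. If $c$ published before $d$ was announced and $d$ is in $s$, then $c$ precedes $d$ in $s$. In particular, $s$ is a linearization of the history up to that scan.*

*Proof.* We use induction over the order of scans. The stored pairs count nested sets of calls. Let $V$ be the largest. A call that has published is counted by the pair of its own thread, so it lies in $V$. Thus at most the latest call of each thread is missing, and step 2 finds it in the snapshot.

Let $c$ publish before $d$ is announced, with $d$ in $s$. Then $c\in V$. If $d\in V$, the claim holds by induction. Otherwise, $d$ is appended after $c$. ∎

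**Theorem 6.2 (Optimality).** *If $\gamma<\infty$, the above $R$ implements $\mathcal O$ and satisfies $G_R(L)=g(L)$ for all $L\ge1$. It uses only reads and writes, and every call takes a bounded number of steps. It stores a bounded number of addresses and counters, plus a bounded number per unfreed node.*

*Proof.* The bounds on steps and storage follow from Lemma 5.7.

*Safety.* Each node is passed to the reclaimer once, after its `retire` was invoked. So frees preserve legality. Let the node at $a$ be freed on the basis of $\Sigma(s)$. Its `retire` published before the reclaimer's snapshot and therefore occurs in $s$. The life cycle calls of earlier nodes at $a$ published before those nodes were freed, and hence before the current `alloc` was announced. By Lemma 6.1, the node's `alloc` and `retire` are the last two life cycle calls on $a$ in $s$, in this order.

If this life were held, Lemma 5.2 and (I1) would make the reclaimer keep the node. So it is not held. Since $s$ linearizes a prefix of the history that contains the `retire`, the node is not blocked in that prefix. By stability, it is not blocked when it is freed. As $\mathcal O$ is node-wise, the history lies in $\mathcal S(\mathcal O)$.

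*Garbage.* Stop the threads in an execution with peak at most $L$, and let the reclaimer run a complete new pass, using $\Sigma(s)$. The pass examines every unfreed node whose `retire` has returned. For each node it keeps, choose a type that justifies this. The kept nodes have distinct addresses, so these types form a selection.

The periods in which the kept nodes were active are intervals, and at most $L$ of them share a point. So they split into $L$ classes of pairwise disjoint intervals. By Lemma 6.1, the lifetimes in $s$ within one class are disjoint too. The selection thus has a grouping with at most $L$ groups. By (I2) and (F), it has at most $g(L)$ members. Theorem 4.3 gives equality. ∎

Call a reserved position an *era*.

**Corollary 6.3 (Pointers and Eras).** *Let $\gamma<\infty$. Every summary determines at most $e$ eras and a bounded set of pointers such that the following rule implements $\mathcal O$ with garbage $eL+O(1)$: keep a node exactly when its address is one of the pointers or its lifetime contains one of the eras. If $e=0$, there are at most $p$ pointers and nodes need no header.*

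*Proof.* Suppose $K(*)$ has $k$ held types with pairwise disjoint intervals. Selecting them repeatedly yields arbitrarily many chains of length $k$, by (I2) and (F). So $k\le e$. Finitely many intervals, no $e+1$ of which are pairwise disjoint, can be pierced by $e$ points: repeatedly pick the smallest last element among the unpierced intervals. These points are the eras. The pointers are the tracked addresses that have a held type.

The new rule keeps every node that the old one keeps, so it is safe. Each era lies in at most $L$ lifetimes, by Lemma 6.1. If $e=0$, then $p=\sup g$. Selecting one held type per pointer then shows that there are at most $p$ pointers. ∎

Fewer eras cannot suffice, since $e-1$ eras and boundedly many pointers would leave less than $g(L)$ garbage for large $L$. The rule is that of hazard pointers and hazard eras. Unlike in those algorithms, however, the reservations are computed from a shared summary.

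## 7 Synthesis

The constant $C$ came from Dickson's lemma, which does not provide its value. To compute it, we use the decidability of the simple sequential flow problem.

**Theorem 7.1 ([Colcombet et al. 2021, Theorem 5.1]).** *Let $V$ be a finite set with a source and a set of targets. Let $\mathcal C$ be a finite set of capacities $\kappa:V\times V\to\mathbb N\cup\{\omega\}$. It is decidable whether, for every $m$, there are a word $\kappa_1\ldots\kappa_\ell$ over $\mathcal C$ and $m$ paths of length $\ell$ from the source to targets such that at most $\kappa_i(u,u')$ paths go from $u$ to $u'$ in step $i$.*

An SMR call names boundedly many addresses and treats all others alike. These two kinds of moves become the finite and the infinite capacities.

**Theorem 7.2 (Synthesis).** *Given $n$ and an observer that is node-wise and stable, it is decidable whether $\gamma<\infty$. If so, one can compute $e$, $p$, each value $g(L)$, and the implementations of §6.*

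## 8 Related Work

**Specifications.** The temporal view of SMR is due to Gotsman et al. [2013]. Meyer and Wolff [2019] expressed it with observers and later built a type system on them [2020]. Meyer et al. [2024] use these automata when synthesizing the SMR calls of a data structure. In all these works the SMR algorithm is given. We are not aware of earlier work that derives it from the observer.

**Bounds on garbage.** Upper bounds are known for individual algorithms, among them hazard pointers [Michael 2004], hazard eras [Ramalhete and Correia 2017], and interval-based reclamation [Wen et al. 2018]. We take reserved pointers and node lifetimes from them. Nikolaev and Ravindran [2020] also make the client's protect-and-validate loop wait-free for eras. Our wait-freedom concerns the SMR calls only.

The closest general result is the ERA theorem of Sheffi and Petrank [2023], which shows that robustness, easy integration, and wide applicability cannot be combined. Their notions of robustness admit sublinear and polynomial dependence on the number of active nodes. We determine the optimum for each node-wise, stable observer, and only constant, linear, and unbounded garbage occurs. Jafarizadeh [2026] proves exact space bounds for one particular problem, publishing buffers by compare-and-swap.

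**Techniques.** Aspnes and Herlihy [1990] let each process compute a linearization from a snapshot, for objects whose operations commute or overwrite. Castañeda and Rodríguez [2023] exploit in runtime verification that invocations are invisible, and they approximate histories with snapshots. Theorem 4.3 and Lemma 6.1 adapt these ideas. Promotion resembles the acceleration of Karp and Miller [1969], and the computation of $\theta$ follows the idea of Valk and Jantzen [1985]. Gimbert et al. [2025] improved Theorem 7.1 to polynomial space. We need only decidability.

## 9 Conclusion and Future Work

For a fixed number of threads, a node-wise, stable observer either forces unbounded garbage or has optimal garbage $eL+p$ for large $L$. In the latter case, reads and writes attain the optimum, and $e$ eras with boundedly many pointers come within an additive constant.

Three questions remain open. We treat one $n$ at a time and do not decide finiteness for all $n$ at once. Our counters are unbounded and our constants are not optimized, so the construction is not a practical algorithm as it stands. Finally, the model excludes SMR calls that return information, as well as schemes that interrupt or restart threads. We do not know whether a similar law holds for them.

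## References

- Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, N. Shavit. 1993. Atomic snapshots of shared memory. *J. ACM* 40(4).
- J. Aspnes, M. Herlihy. 1990. Wait-free data structures in the asynchronous PRAM model. *SPAA*.
- A. Castañeda, G. V. Rodríguez. 2023. Asynchronous wait-free runtime verification and enforcement of linearizability. *PODC*.
- T. Colcombet, N. Fijalkow, P. Ohlmann. 2021. Controlling a random population. *LMCS* 17(4). arXiv:1911.01195.
- K. Fraser. 2004. *Practical lock-freedom.* PhD thesis, University of Cambridge.
- H. Gimbert, C. Mascle, P. Totzke. 2025. Optimal sequential flows. arXiv:2511.13806.
- A. Gotsman, N. Rinetzky, H. Yang. 2013. Verifying concurrent memory reclamation algorithms with grace. *ESOP*.
- M. Herlihy, J. Wing. 1990. Linearizability: a correctness condition for concurrent objects. *TOPLAS* 12(3).
- I. Jafarizadeh. 2026. What does a paused writer cost? Exact space bounds for direct CAS publication. arXiv:2612.32075.
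- R. Karp, R. Miller. 1969. Parallel program schemata. *JCSS* 3(2).
- R. Meyer, J. Tepe, S. Wolff. 2024. Realizability in semantics-guided synthesis done eagerly. arXiv:2403.05607.
- R. Meyer, S. Wolff. 2019. Decoupling lock-free data structures from memory reclamation for static analysis. *POPL*. arXiv:1810.10807.
- R. Meyer, S. Wolff. 2020. Pointer life cycle types for lock-free data structures with memory reclamation. *POPL*. arXiv:1910.11714.
- M. Michael. 2004. Hazard pointers: safe memory reclamation for lock-free objects. *IEEE TPDS* 15(6).
- R. Nikolaev, B. Ravindran. 2020. Universal wait-free memory reclamation. *PPoPP*.
- P. Ramalhete, A. Correia. 2017. Brief announcement: Hazard eras. *SPAA*.
- G. Sheffi, E. Petrank. 2023. The ERA theorem for safe memory reclamation. *PODC*.
- R. Valk, M. Jantzen. 1985. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica* 21.
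- H. Wen, J. Izraelevitz, W. Cai, H. A. Beadle, M. Scott. 2018. Interval-based memory reclamation. *PPoPP*.

## A Proofs

### A.1 The Automaton (Lemma 5.1)

The projections of blocked pairs form an effectively regular language. Let $A$ be a deterministic automaton for it. A state of $B$ consists of a state of $A$, a phase in $\{0,1,2\}$, and a status for each thread. The status is *idle*, *invoked $c$* for a call $c$ over $\{\bullet,\circ\}$, or *passed*. Initially, the phase is 0 and all threads are idle.

There are two silent transitions, and both feed their event to $A$. An idle thread may invoke a call. A passed thread may exit and become idle.

Reading a life cycle call on $\circ$ requires its thread to be idle and changes nothing. Reading any other call $c$ changes the status of its thread from *invoked $c$* to *passed*. For $\mathtt{alloc}(\bullet)$, the phase must go from 0 to 1, and for $\mathtt{retire}(\bullet)$ from 1 to 2. We accept in phase 2 if $A$ accepts.

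A witness as in Lemma 4.2, together with its points, gives an accepting run on $s^\lambda$. Conversely, take an accepting run and the history it feeds to $A$. Insert each life cycle call read with $\circ$, followed by its exit, at the moment it is read. Restore the arguments of the calls of $s$. In the remaining pending calls, use $a$ for $\bullet$ and any other address for $\circ$. This is a witness.

By stability, $A$ accepts throughout phase 2 of an accepting run. So we may delete all other states of phase 2. Finally, eliminate the silent transitions and let $Q_i$ be the states of phase $i$. ∎

### A.2 The Invariants (Lemma 5.6)

Both invariants hold initially, with (I2) realized by the empty schedule.

*Ad (I1).* If $\tau$ covers $\tau'$ and $\tau'$ moves to $\sigma'$, then $\tau$ moves by the same transition to a type covering $\sigma'$. After *Track*, every untracked address $a$ has $c^a=c^*$. So *Move* establishes (I1) for $s.c$. In the other stages, each new $K(a)$ covers all members of the old one.

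*Ad (I2).* Pruning and *Release* create no new selections. *Track* and *Upgrade* give tracked addresses only types from $K(*)$, which a selection could already take from there. Two stages remain.

**Promote.** By Lemma 5.4, it suffices to consider a selection of at most $C$ types. Replace its promoted types one at a time. Each is covered by $K(y)$ for $C$ tracked addresses $y$, and the other members of the selection use at most $C-1$ tracked addresses. So we can substitute a covering type of an unused $y$. States are unchanged and intervals only shrink. The result is a selection from before the promotion, grouped with the same pattern.

**Move.** Let $c$ be at position $m$, and take a grouping of a selection after the move. Choose a predecessor for every selected type. The predecessors form a selection before the move. Group them in the same way, except that the unborn predecessor of a type with interval $[m,\infty)$ forms its own group.

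This is a grouping. The only other change is that an interval $[\beta,m)$ reverts to $[\beta,\infty)$. The other intervals in its group begin before $m$ and avoid $[\beta,m)$, so they lie entirely before $\beta$.

By (I2), the predecessors' pattern is realized by some schedule $s'$ and distinct addresses $x'_i$, one for each selected type. Build a call $c'$ from $c$ as follows. If the $i$-th type was selected from a tracked address $x$, replace $x$ by $x'_i$. Replace all other arguments by an address different from all $x'_i$. Then $c'^{\,x'_i}=c^x$ if the type came from $K(x)$, also for $x=*$.

So in $s'.c'$, every realizing type can take the same transition as its counterpart. Intervals stay or shrink, except that a new interval $[|s'|+1,\infty)$ may appear. The other types of its intended group are held, so their intervals avoid it. Hence the given pattern is realizable. ∎

### A.3 The Size of Summaries (Lemma 5.7)

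Two types are in the same *class* if they have the same state and, in case they are held, the same left end. Covering orders each class totally. By pruning, each $K(x)$ has at most one type per class. We claim:

> (S) For each class, fewer than $C$ tracked addresses have a type of this class that $K(*)$ does not cover.

Such types were present before *Promote*, because *Upgrade* introduces only members of $K(*)$. If $C$ addresses had one, the type with the largest interval among them would be covered by all $C$ and would have been promoted.

Because of *Release*, every tracked address has an uncovered type. By (S), it remains to show that at most $M$ classes occur. For this, we show that the held intervals have at most $\gamma^2C|Q|$ left ends. If $\gamma=0$, there are no held types, by (I2) and (F). So let $\gamma\ge1$.

*Few live intervals.* Fix a live state. The set $K(*)$ has at most one type with this state. After *Upgrade*, all covered types with this state equal that type, and by (S) there are fewer than $C$ others. So every summary contains at most $C|Q|$ distinct live intervals.

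*Few left ends per point.* Let a held interval $[\beta,\rho)$ contain the position $i$. It arose in step $\rho$ from $[\beta,\infty)$. The latter is created only in step $\beta$ and otherwise copied from the preceding summary. So it occurs in the summary after step $i$. Hence the held intervals containing $i$ have at most $C|Q|$ left ends.

*Few points.* By (I2) and (F), $K(*)$ has at most $\gamma$ pairwise disjoint held intervals. The same holds for $K(x)$ with $x$ tracked. Indeed, $K(x)$ starts as a copy of $K(*)$ and gains new held intervals only on a call `retire(x)`. The old held types have no move on that call, and the new ones all share their last position.

Now take pairwise disjoint held intervals from the entire summary. Keep those from $K(*)$ and one for each contributing tracked address. The corresponding types are a selection that forms a single group, so there are at most $\gamma$ of them. Each stands for at most $\gamma$ of the original intervals.

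So at most $\gamma^2$ held intervals are pairwise disjoint, and $\gamma^2$ points pierce all of them. With the bound per point, there are at most $\gamma^2C|Q|$ left ends. ∎

### A.4 Synthesis (Theorem 7.2)

For a pattern $P$ with $k$ states, let $B_P$ run $k$ copies of $B$ for $k$ distinct addresses, using the moves of §5.1 without the intervals. Delete the product states in which two copies of the same group are live. Accept when the copies are in the states given by $P$. The interval of a type records when its run is in $Q_1$. So $P$ is realizable exactly when $B_P$ accepts some word, which is decidable.

**Lemma A.1.** *Given patterns $P$ and $P'$, it is decidable whether $P+mP'$ is realizable for all $m$. It is also decidable whether $\gamma=\infty$.*

*Proof.* The pattern $P+mP'$ is realizable exactly when $B_P$ and $m$ copies of $B_{P'}$, working on disjoint addresses, accept a common schedule. Let $r$ be the largest arity of a function. On a call $c$, all but at most $r$ copies of $B_{P'}$ see $c^*$.

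A *description* of a joint step consists of:

- a thread and a function,
- at most $r$ distinguished copies of $B_{P'}$,
- for each argument, an address of $B_P$, an address of a distinguished copy, or a dummy address,
- matching transitions for $B_P$ and for the distinguished copies.

There are finitely many descriptions. Let $V$ contain a source and all pairs of states of $B_P$ and $B_{P'}$. A description in which $B_P$ goes from $u$ to $u'$ defines a capacity as follows. The edge from $(u,w)$ to $(u',w')$ gets $\omega$ if $B_{P'}$ can go from $w$ to $w'$ on $c^*$. Otherwise, it gets the number of distinguished copies that go from $w$ to $w'$. All other edges get 0. For each initial $u$, add a capacity that has $\omega$ from the source to all $(u,w)$ with $w$ initial, and 0 elsewhere. The targets are the pairs of final states.

A joint accepting run yields $m$ paths. Conversely, take $m\ge1$ paths. They agree on their first component. In each step, assign the paths on edges of finite capacity injectively to distinguished copies with that transition. Give dummy addresses to the unassigned copies. This defines a schedule with a joint accepting run. So Theorem 7.1 decides the first question.

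For the second, let $P$ be empty. In place of $B_{P'}$, use one copy of $B$ with the same moves and final states $Q_2$, but remove the transitions of live states on $\mathtt{alloc}(\circ)$. Two lifetimes with distinct addresses overlap exactly when one contains the other's `alloc`. By Lemmas 4.2 and 5.2, $m$ such copies accept a common schedule exactly when $\gamma\ge m$. ∎

Now let $\gamma<\infty$. By (F) and the decidability of realizability, a finite search yields $\gamma$ and every $g(L)$.

*Computing $C$.* For $\theta=1,2,\ldots$, consider each realizable $P\in\{0,\dots,\theta\}^d$. Let $P'$ contain one copy of each group that occurs $\theta$ times in $P$. Test whether $P+mP'$ is realizable for all $m$. All tests succeed for the $\theta$ in the proof of Lemma 5.4. Whenever they all succeed, realizability of $\min(y,\theta)$ implies that of $y$. This is the only property of $\theta$ that the proof uses. So we obtain $C$, and with it the implementations.

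*Computing $e$ and $p$.* Call a tuple $(k_1,\dots,k_j)$ *compatible with $k$* if, for every $m$, some family has chains of these lengths and $m$ further chains of length $k$. By (F) and the pigeonhole principle, this reduces to finitely many instances of Lemma A.1. Then $e$ is the largest $k\le\gamma$ with which the empty tuple is compatible. The bound $N$ from Theorem 4.4 is found by search.

We claim that $p$ is the maximum of $\sum_i(k_i-e)$ over the tuples compatible with $e$ that satisfy $j\le N$ and $e<k_i\le\gamma$. Each such tuple gives $g(L)\ge eL+\sum_i(k_i-e)$ for all $L\ge j$. So the maximum is at most $p$.

Conversely, for large $L$, take a family of $L$ chains with $eL+p$ lives. At most $N$ chains are longer than $e$, and their total excess over $e$ lies between $p$ and $N\gamma$. Since $p\ge0$, at most $N\gamma$ chains are shorter than $e$. So all but boundedly many chains have length exactly $e$. One tuple of long lengths occurs for infinitely many $L$. It is compatible with $e$ and has excess at least $p$. ∎
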